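\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Otil}{\widetilde{O}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\IP}{\mathrm{IP}}
\newcommand{\HR}{\mathrm{HR}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\veto}{\mathsf{veto}}
\newcommand{\flag}{\mathsf{flag}}
\newcommand{\ans}{\mathsf{ans}}
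\newcommand{\rt}{\mathsf{root}}

\title{A Superlinear Communication Lower Bound for\\
Sparse Linear Programming and Convex Set Disjointness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two servers each hold some of the constraints of a linear program in $d$ variables and want to know whether it is feasible. Either answer can be certified by $d+1$ constraints, and all previous lower bounds for two servers are consistent with a protocol that exchanges about that many. We show that no such protocol exists. Even if every constraint has at most $11$ variables, with coefficients of $L\ge C\log d$ bits, a randomized protocol needs $\Omega(d^{3/2}L/\sqrt{\log d})$ bits, in any number of rounds. Linear systems of the same shape need only $O(dL)$ bits.

It follows that Convex Set Disjointness over a domain of $n\ge d^{C}$ points in $\R^d$ requires $\Omega(d^{3/2}\log n/\sqrt{\log d})$ bits. Braverman, Kol, Moran, and Saxena (COLT, 2021) had placed this problem between $\Omega(d\log n)$ and $\Otil(d^2\log n)$, and ours is the first lower bound that is superlinear in $d$. The same bound holds for learning a halfspace properly, which is therefore polynomially harder than learning it improperly. We also show that deciding a sparse linear program with polynomially bounded coefficients to accuracy $\eps$ costs $d\log(1/\eps)$ bits, up to a factor of $O(\log d)$, whenever $2^{-\sqrt d}\le\eps\le d^{-C}$.

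The proof places about $\sqrt d$ search problems, each of cost about $dL$, on the same $O(d)$ variables at geometrically decreasing scales. A cheat sheet hidden in each problem tells the linear program which constraints it may loosen to make room for the next one.
\end{abstract}

\section{Introduction}

When the constraints of an optimization problem are stored on different machines, the natural unit of communication is one constraint. A linear system in $d$ variables costs $O(d)$ such units, since a machine can replace its equations by a basis. Linear inequalities have no such basis, but they have something close to one. An infeasible system contains an infeasible subsystem of $d+1$ inequalities, and a feasible system has a solution that is determined by at most $d$ of them. This paper asks whether the machines can \emph{find} such a certificate at roughly the cost of writing it down.

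The communication complexity of convex optimization goes back to Tsitsiklis and Luo~\cite{TL87}. Protocols for linear programming and for the closely related task of learning a halfspace have been based on cutting planes, on boosting, and on Clarkson's algorithm~\cite{Cla95,DPSV12,KLMY19,AKZ19,VWW20}. Vempala, Wang, and Woodruff~\cite{VWW20} asked whether linear programs are harder than linear systems. They, and later Ghadiri, Lee, Padmanabhan, Swartworth, Woodruff, and Ye~\cite{GLPSWY24}, separated the two problems in their dependence on the number of servers $s$ and the bit length $L$. The bound of~\cite{GLPSWY24} is $\Omega(sdL)$, or one dense constraint per server, for protocols with a limited number of rounds.

The dependence on the dimension has remained open already for two servers. Suppose that the constraints come from a publicly known list of size $n$, so that each can be named with $\log n$ bits. Braverman, Kol, Moran, and Saxena~\cite{BKMS21} proved that feasibility then costs between $\Omega(d\log n)$ and $\Otil(d^2\log n)$ bits. Several facts point to the lower end. The same paper learns halfspaces with $\Otil(d\log n)$ bits, provided the output need not be a halfspace. Cutting-plane methods exchange $\Otil(d)$ constraints on well-conditioned instances, and this gives nearly optimal protocols for bipartite matching and transshipment~\cite{BBEMN22}. Finally, the $\Omega(d^2L)$ bound for solving dense instances~\cite{VWW20} is again the length of $d$ constraints.

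\paragraph{Our setup.} We work with two servers and charge for every bit.

\begin{definition}[Two-Server Model]
Alice and Bob hold private inputs, share a random string, and have unlimited computational power. They may exchange any number of messages, and they must answer correctly with probability at least $2/3$ on every valid input. The cost of a protocol is the worst-case number of bits sent.
\end{definition}

A lower bound in this model also holds, up to a constant factor, in the coordinator and blackboard models of~\cite{VWW20,GLPSWY24} with any number $s\ge2$ of servers.

\subsection{Our Contributions}

We show that finding the certificate costs polynomially more than writing it down. Table~\ref{tab} compares our bounds with earlier ones.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Problem & Source & Communication\\
\midrule
Sparse linear systems & folklore & $O(dL)$\\
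\addlinespace
Sparse linear programming & from \cite{BKMS21} & $\Otil(d^2L)$\\
 & Ours (Theorem~\ref{thm:lp}) & $\Omega(d^{3/2}L/\sqrt{\log d})$\\
\addlinespace
Convex Set Disjointness & \cite{BKMS21} & $\Omega(d\log n)$ and $\Otil(d^2\log n)$\\
 & Ours (Theorem~\ref{thm:csd}) & $\Omega(d^{3/2}\log n/\sqrt{\log d})$\\
\addlinespace
Learning halfspaces, improper & \cite{BKMS21} & $\widetilde\Theta(d\log n)$\\
Learning halfspaces, proper & Ours (Corollary~\ref{cor:proper}) & $\Omega(d^{3/2}\log n/\sqrt{\log d})$\\
\addlinespace
Sparse LP to accuracy $\eps\ge2^{-\sqrt d}$ & Ours (Theorem~\ref{thm:eps}) & $\widetilde\Theta(d\log(1/\eps))$\\
\bottomrule
\end{tabular}
\caption{Bounds for two servers. The last line is for $L=\Theta(\log d)$ and $\eps\le d^{-C}$.}
\label{tab}
\end{table}

\paragraph{General Setup.} Throughout, $C$ denotes a sufficiently large absolute constant, and $d\ge C$. An inequality $\va^\top\vx\ge a_0$ on $\R^d$ is a \emph{sparse $L$-bit constraint} if $\va$ has at most $11$ nonzero entries, and these entries and $a_0$ are integers of absolute value at most $2^L$. Its \emph{violation} at $\vx$ is $\max\{0,a_0-\va^\top\vx\}$. We always take $L\ge C\log d$, so such a constraint can be sent with $O(L)$ bits.

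\subsubsection{Sparse Linear Programming}

\begin{problem}[Sparse Linear Feasibility]\label{prob:lp}
Alice and Bob each hold a set of sparse $L$-bit constraints on $\R^d$. They must decide whether some point satisfies all of them.
\end{problem}

With equations in place of inequalities, Alice sends at most $d+1$ equations that span her own, and Bob solves the whole system. This takes $O(dL)$ bits. \emph{Can inequalities be handled at nearly the same cost?} Our main result is that they cannot.

\begin{theorem}[Sparse Linear Programming]\label{thm:lp}
Every protocol for Problem~\ref{prob:lp} uses
\[
\Omega\bigl(d^{3/2}L/\sqrt{\log d}\bigr)\text{ bits of communication.}
\]
\end{theorem}

For $L=\Theta(\log d)$ there are only $\operatorname{poly}(d)$ possible constraints, so the hard instances have polynomial size. In particular, a method whose messages are constraints, such as a cutting-plane method, must exchange $\Omega(d^{3/2}/\sqrt{\log d})$ of them, however they are chosen.

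\begin{remark}
Theorem~\ref{thm:lp} does not close the gap to the upper bound $\Otil(d^2L)$. Nor does it improve the bound $\Omega(d^2L)$ for dense programs, where a single constraint already has $dL$ bits.
\end{remark}

\subsubsection{Convex Set Disjointness and Proper Learning}

The geometric form of the problem was studied in~\cite{KLMY19,BKMS21}.

\begin{problem}[Convex Set Disjointness]\label{prob:csd}
A set $U\subset\R^d$ of $n$ points is public. Alice holds $X\subseteq U$ and Bob holds $Y\subseteq U$. They must decide whether $\conv(X)\cap\conv(Y)=\emptyset$.
\end{problem}

\begin{theorem}[Convex Set Disjointness]\label{thm:csd}
For every $n\ge d^C$ there is a set $U\subset\R^d$ of $n$ points for which every protocol for Problem~\ref{prob:csd} uses
\[
\Omega\bigl(d^{3/2}\log n/\sqrt{\log d}\bigr)\text{ bits of communication.}
\]
\end{theorem}

In the learning problem, the servers hold points of $U$ labeled by an unknown halfspace, and they must output a classifier that agrees with all the labels. A protocol is \emph{proper} if its output is itself a halfspace. The $\Otil(d\log n)$ protocol of~\cite{BKMS21} is improper, and we show that this is necessary.

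\begin{corollary}[Proper Learning of Halfspaces]\label{cor:proper}
Over the domain of Theorem~\ref{thm:csd}, every proper learning protocol uses $\Omega(d^{3/2}\log n/\sqrt{\log d})$ bits of communication.
\end{corollary}

\subsubsection{High-Accuracy Linear Programming}

High-accuracy protocols, including those of~\cite{GLPSWY24}, pay a factor of $\log(1/\eps)$. When the coefficients are long, this factor is explained by the digits that must be sent. When the coefficients are short and the answer is a single bit, one might expect it to be avoidable.

\begin{problem}[Feasibility to Accuracy $\eps$]\label{prob:eps}
This is Problem~\ref{prob:lp} under the promise that either some point of $[-1,1]^d$ satisfies all constraints, or every point of $\R^d$ violates some constraint by at least $\eps$.
\end{problem}

\begin{theorem}[The Cost of Accuracy]\label{thm:eps}
For $0<\eps\le d^{-C}$, every protocol for Problem~\ref{prob:eps} uses
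\[
\Omega\Bigl(d\cdot\min\bigl\{\log(1/\eps),\;L\sqrt{d/\log d}\bigr\}\Bigr)\text{ bits of communication.}
\]
There is a deterministic protocol that uses $O(dL(L+\log(1/\eps)))$ bits.
\end{theorem}

The upper bound is the classical center-of-gravity method~\cite{Lev65,New65}. For $L=\Theta(\log d)$ and $\eps\ge2^{-\sqrt d}$, it is therefore optimal among all protocols, up to a factor of $O(\log d)$.

\subsection{Technical Overview}

We ignore logarithmic factors here. Since both answers have certificates of $O(dL)$ bits, neither a fooling set nor a reduction from set disjointness can prove Theorem~\ref{thm:lp}. The lower bound of~\cite{GLPSWY24} gets its factor $L$ from a problem in $\R^3$, and its factor $d$ from $d/3$ copies on disjoint coordinates. We also get $L$ from a test in $\R^3$, but we fit $d^{3/2}$ tests into $d$ coordinates.

\paragraph{A search that is expensive to do and cheap to check.}
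Take a $\sqrt d\times\sqrt d$ table with one marked cell in each row. In all rows but one the mark is a \emph{veto}. In the remaining row, the \emph{root}, the marked cell lists the positions of all the marks and also holds an answer bit. Finding the root takes $\Omega(d)$ queries. Once it is known, $\sqrt d$ queries reveal every veto. We take $\sqrt d$ such tables, called \emph{levels}, and ask for the parity of their answer bits. A lifting theorem turns the resulting query bound into a communication bound of $d^{3/2}L$.

A single table is a variant of the pointer functions of~\cite{GPW15,ABBLSS17} and the cheat sheets of~\cite{ABK16,ABB16}. What is new is that a linear program can solve all the levels at once with $O(d)$ variables.

\paragraph{Guessing the root with a linear program.}
The program assigns a mass $z_r$ to each row $r$. Each cell has three \emph{workspace} variables and a test on them, written partly by Alice and partly by Bob. The test can be passed with $z_r>0$ exactly when the cell is not a veto. So all the mass goes to the root, and further constraints then read the root's marked cell. This uses $d$ workspace variables and $\sqrt d$ others.

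\paragraph{Reusing the workspace.}
The next level must use the same workspace. It can give up the row of the previous root, but it needs the other rows. We run it at a much smaller scale and loosen the earlier tests by that small amount. Loosening the vetoes, however, would leave some mass on wrong rows, and this error would swamp the next level. Each veto must stay exactly tight, and neither server knows where the vetoes are.

The list in the root's cell resolves this. Each test is loosened in proportion to the squared distance between its column and the column that the program has read from the list. The one test per row that stays tight is absorbed by three offset variables. The construction is circular, since the list is read correctly only if the mass is on the root. But the circle contracts: mass $e$ on wrong rows corrupts the list only enough to permit mass $e/2$. Hence $e=0$.

\subsection{Notation and Preliminaries}

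We write $[k]=\{1,\dots,k\}$. Logarithms are in base two, and $\Otil$ and $\widetilde\Theta$ hide logarithmic factors. We identify $\{0,1\}^b$ with $\{0,\dots,2^b-1\}$, and we let $\IP_b(\alpha,\beta)$ be the inner product modulo two of two $b$-bit strings.

Let $f$ be a partial Boolean function on $\nu\ge2$ bits. In the problem $f\circ\IP_b$, Alice holds $b$-bit strings $\alpha_1,\dots,\alpha_\nu$ and Bob holds $\beta_1,\dots,\beta_\nu$. They must evaluate $f$ on $(\IP_b(\alpha_i,\beta_i))_{i\in[\nu]}$, which is promised to lie in its domain. Randomized lifting was first proved by G\"o\"os, Pitassi, and Watson~\cite{GPW17}. We use the following version, which is the theorem of~\cite{CFKMP21} for search problems and low-discrepancy gadgets, applied to $\IP_b$, whose discrepancy is at most $2^{-b/2}$.

\begin{theorem}[Lifting; \cite{CFKMP21}]\label{thm:lift}
There is a constant $c_0$ such that the following holds for every such $f$ and every $b\ge c_0\log\nu$. If $f\circ\IP_b$ has a protocol of cost $T$, then $f$ has a randomized decision tree of depth $O(T/b+1)$ and error at most $0.35$.
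\end{theorem}

For the upper bound we use Gr\"unbaum's theorem~\cite{Gru60}: a hyperplane through the centroid of a convex body leaves at most a $1-1/e$ fraction of the volume on either side.

\section{The Hidden Root Problem}

This section defines the query problem that we reduce from and proves that it is hard. Fix integers $N\ge2$ (rows), $t\ge4$ (columns), and $1\le q\le N/2$ (levels). Let $\lambda$ be the least power of two with $2^\lambda\ge t$, so that $2^\lambda\le t^2$. Put $J=([N]\times[\lambda])\cup\{\ans\}$.

\begin{problem}[Hidden Root]\label{prob:hr}
A \emph{cell} is a triple $(\ell,r,c)\in[q]\times[N]\times\{0,\dots,t-1\}$. Each cell holds one bit for every $j\in\{\veto,\flag\}\cup J$. The input is promised to arise from distinct rows $\rho_1,\dots,\rho_q\in[N]$, columns $\sigma_{\ell,r}\in\{0,\dots,t-1\}$, and bits $\tau_1,\dots,\tau_q$, as follows.
\begin{itemize}[itemsep=0pt]
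\item For $r\ne\rho_\ell$, the cell $(\ell,r,\sigma_{\ell,r})$ has $\veto$ bit $1$.
\item The \emph{root cell} $(\ell,\rho_\ell,\sigma_{\ell,\rho_\ell})$ has $\flag$ bit $1$ and $\ans$ bit $\tau_\ell$. For every $r\in[N]$, its bits $(r,1),\dots,(r,\lambda)$ spell $\sigma_{\ell,r}$ in binary, most significant bit first.
\item All other bits are $0$.
\end{itemize}
The value of the partial function $\HR$ on this input is $\tau_1\oplus\dots\oplus\tau_q$.
\end{problem}

\begin{lemma}\label{lem:query}
A randomized decision tree for $\HR$ of depth at most $qNt/800$ has error at least $2/5$ on some input.
\end{lemma}

\begin{proof}
Choose $\rho$, $\sigma$, and $\tau$ uniformly and independently, subject to the $\rho_\ell$ being distinct. By averaging, it suffices to consider a deterministic tree. We let each query reveal a whole cell, and we assume that no cell is queried twice. Some level $\ell$ receives at most $Nt/800$ queries in expectation. Put $\mu=Nt/80$. By Markov's inequality, level $\ell$ receives more than $\mu$ queries with probability at most $1/10$.

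Condition on the contents of all other levels. Then $\rho_\ell$ is uniform on a set of at least $N/2$ rows and is independent of $(\sigma_{\ell,r})_r$. Define the \emph{rootless run} of the tree by replacing level $\ell$ with the table whose only nonzero bits are the $\veto$ bits of all $N$ cells $(\ell,r,\sigma_{\ell,r})$. This run does not depend on $\rho_\ell$. It makes the same queries as the true run, up to and including a query to the root cell of level $\ell$.

Consider the first $\lfloor\mu\rfloor$ queries of the rootless run to level $\ell$, and let $G$ be the set of rows in which they find the veto. A query that is among the first $t/2$ in its row finds the veto with conditional probability at most $2/t$. At most $2\mu/t$ rows receive more than $t/2$ of these queries. Hence $\mathbb E|G|\le4\mu/t=N/20$, and $\Pr[\rho_\ell\in G]\le1/10$.

So with probability at least $4/5$, the true run never queries the root cell of level $\ell$. Flipping $\tau_\ell$ preserves this event and the output of the tree, and it changes the value of $\HR$. The error is therefore at least $2/5$.
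\end{proof}

\section{Reduction to Linear Feasibility}

The goal of this section is the following reduction. The point is that its dimension has no term of order $qNt$.

\begin{proposition}\label{prop:red}
Let $M=2^b\ge\max\{16,2N,t^2\}$. Without communicating, Alice and Bob can turn a valid input of $\HR\circ\IP_b$ into sets of sparse $26b$-bit constraints in
\[
O\bigl(Nt+qt+qN\log t\bigr)
\]
variables, with the following properties.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If the value of $\HR$ is $0$, then all constraints hold at some point with coordinates in $[-1,1]$.
\item If the value is $1$, then every point violates some constraint by at least $M^{-50q}$.
\end{enumerate}
\end{proposition}

We write $\alpha(\ell,r,c,j)$ and $\beta(\ell,r,c,j)$ for the strings of Alice and Bob that encode bit $j$ of the cell $(\ell,r,c)$. They are integers in $\{0,\dots,M-1\}$. We set $H=M^{24}$.

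\subsection{Registers and Rules}

We first set up a way to write logical implications as inequalities. It combines the usual big-coefficient encoding of an implication with the lifting of integers to a parabola.

Each level $\ell$ has a \emph{scale} variable $w_\ell$ and a \emph{mass} variable $z_{\ell,r}$ for each row $r$. A \emph{register} $R$ of level $\ell$ and \emph{range} $m\ge2$ is a further pair of variables $(p,p')$. A \emph{statement} of level $\ell$ is either ``$R=k$'' with $0\le k<m$, or ``$\rt_\ell=r$''. To each statement we attach a linear form, its \emph{defect}:
\[
\Delta[R=k]=p'-2kp+k^2w_\ell,\qquad\qquad \Delta[\rt_\ell=r]=w_\ell-z_{\ell,r}.
\]
We say that $R$ \emph{holds} the value $k_0\in\{0,\dots,m-1\}$ if $(p,p')=(k_0w_\ell,k_0^2w_\ell)$. In that case
\begin{equation}\label{eq:defect}
\Delta[R=k]=(k-k_0)^2w_\ell.
\end{equation}

\begin{definition}[Rule]
Let $R$ be a register of level $\ell$ and range $m$. Let $\psi_1,\dots,\psi_i$, with $i\le3$, be statements of level at most $\ell$. The \emph{rule} $\psi_1,\dots,\psi_i\Rightarrow R=k$ is the linear inequality
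\[
\Delta[R=k]\le m^2\bigl(\Delta[\psi_1]+\dots+\Delta[\psi_i]\bigr).
\]
\end{definition}

\begin{lemma}\label{lem:rule}
Suppose that a point violates this rule by at most $\delta$, and that every premise has defect at most $\eta$, where $\eta\ge\delta\ge0$. Then $\Delta[R=k]\le m^4\eta$.
\end{lemma}

\begin{proof}
The defect is at most $3m^2\eta+\delta\le(3m^2+1)\eta$, and $3m^2+1\le m^4$ for $m\ge2$.
\end{proof}

\subsection{The Linear Program}

Constraints that do not depend on the inputs are given to Alice. Indices range over all values for which they make sense.

\paragraph{Scales and masses.}
We add variables $y_{\ell,r}$ for partial sums of masses, and $h_{\ell,r}$ for the mass of row $r$ in earlier levels. The symbols $w_0=1$, $y_{\ell,0}=0$, and $h_{1,r}=0$ are constants. The constraints are
\begin{gather}
Hw_\ell\ge w_{\ell-1},\label{c:scale}\\
y_{\ell,r}\le y_{\ell,r-1}+z_{\ell,r},\qquad w_\ell\le y_{\ell,N},\label{c:sum}\\
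h_{\ell+1,r}\le h_{\ell,r}+z_{\ell,r},\label{c:hist}\\
z_{\ell,r}\le\Delta[\rt_{\ell'}=r]\qquad\text{for }\ell'<\ell.\label{c:excl}
\end{gather}

\paragraph{Reading the root cell.}
Level $\ell$ has a register $X_{\ell,c}$ of range $M$ for each column $c$, and a register $K_\ell$ of range $t$. For each $j\in J$ it has a register $Y_{\ell,j}$ of range $M$ and a register $B_{\ell,j}$ of range $2$. For all $r$, $c$, $j\in J$, and $0\le k<M$, the servers write the following rules.
\begin{align}
\text{Alice:}\quad&\rt_\ell=r\ \Rightarrow\ X_{\ell,c}=\alpha(\ell,r,c,\flag);\label{r:1}\\
\text{Bob:}\quad&\rt_\ell=r,\ X_{\ell,c}=k\ \Rightarrow\ K_\ell=c,
\quad\text{only if }\IP_b\bigl(k,\beta(\ell,r,c,\flag)\bigr)=1;\label{r:2}\\
\text{Alice:}\quad&\rt_\ell=r,\ K_\ell=c\ \Rightarrow\ Y_{\ell,j}=\alpha(\ell,r,c,j);\label{r:3}\\
\text{Bob:}\quad&\rt_\ell=r,\ K_\ell=c,\ Y_{\ell,j}=k\ \Rightarrow\ B_{\ell,j}=\IP_b\bigl(k,\beta(\ell,r,c,j)\bigr).\label{r:4}
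\end{align}
The first two families locate the root cell, and the last two read its bits.

Next we assemble these bits into column numbers. For each $\ell$ and $r$, take a complete binary tree with leaves $B_{\ell,(r,1)},\dots,B_{\ell,(r,\lambda)}$. A node at height $i\ge1$ is a new register of level $\ell$ and range $2^{2^i}$. If $R$ has children $R'$ and $R''$, each of range $m$, we add the rules
\begin{equation}\label{r:5}
R'=k',\ R''=k''\ \Rightarrow\ R=mk'+k''\qquad(0\le k',k''<m).
\end{equation}
Call the top register $S_{\ell,r}$. Its range is $2^\lambda\le M$, and its intended value is $\sigma_{\ell,r}$.

\paragraph{The output.}
Let $P_1=B_{1,\ans}$. For $\ell\ge2$, let $P_\ell$ be a new register of level $\ell$ and range $2$, with the rules
\begin{equation}\label{r:6}
P_{\ell-1}=k,\ B_{\ell,\ans}=k'\ \Rightarrow\ P_\ell=k\oplus k'\qquad(k,k'\in\{0,1\}).
\end{equation}
We forbid odd parity by the constraint
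\begin{equation}\label{c:final}
\Delta[P_q=1]\ge w_q.
\end{equation}

\paragraph{Testing for vetoes.}
For each row $r$ and column $c$ there is a \emph{workspace} vector $\vu_{r,c}\in\R^3$, which is \emph{shared by all levels}. For each level $\ell$ and row $r$ there is an \emph{offset} vector $\vv_{\ell,r}\in\R^3$. Let $\phi(k)=(1,k,k^2)$, and define the \emph{allowance} of a cell to be the linear form
\[
\Gamma_{\ell,r,c}=M^2\Bigl(\frac{\Delta[S_{\ell,r}=c]}{H}+h_{\ell,r}\Bigr).
\]
For every cell $(\ell,r,c)$, the servers write the following tests.
\begin{align}
\text{Alice:}\quad&\langle\phi(k),\vu_{r,c}-\vv_{\ell,r}\rangle\ge z_{\ell,r}-\Gamma_{\ell,r,c}
&&\text{for }k=\alpha(\ell,r,c,\veto);\label{t:A}\\
\text{Bob:}\quad&\langle\phi(k),\vu_{r,c}-\vv_{\ell,r}\rangle\le\Gamma_{\ell,r,c}
&&\text{for all $k$ with }\IP_b\bigl(k,\beta(\ell,r,c,\veto)\bigr)=1.\label{t:B}
\end{align}
Both tests are multiplied by $H$ to make their coefficients integral. This can only increase violations, so it suffices to analyze them as displayed.

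\paragraph{Size.}
The workspace has $3Nt$ variables, and each level has $O(t+N\lambda)$ more. This gives the dimension in Proposition~\ref{prop:red}. A rule involves at most $8$ variables, and its coefficients are at most $M^5$ in absolute value. The longest constraint is~\eqref{t:A}. It involves $\vu_{r,c}$, $\vv_{\ell,r}$, the two variables of $S_{\ell,r}$, and $w_\ell$, $z_{\ell,r}$, $h_{\ell,r}$, which makes $11$ variables. No coefficient in the program exceeds $HM^2=2^{26b}$ in absolute value.

\subsection{Completeness}

\begin{proof}[Proof of Proposition~\ref{prop:red}(a)]
Set $w_\ell=H^{-\ell}$. Set $z_{\ell,\rho_\ell}=w_\ell$, and $z_{\ell,r}=0$ for $r\ne\rho_\ell$. Choose $y$ and $h$ so that \eqref{c:sum} and~\eqref{c:hist} are equalities. Constraint~\eqref{c:scale} is tight. Constraint~\eqref{c:excl} holds because the roots are distinct and the scales decrease.

Let every register hold its intended value. Thus $X_{\ell,c}$ holds $\alpha(\ell,\rho_\ell,c,\flag)$, and $K_\ell$ holds $\sigma_{\ell,\rho_\ell}$. The register $Y_{\ell,j}$ holds Alice's string for bit $j$ of the root cell, and $B_{\ell,j}$ holds that bit. Each tree register holds the number spelled by the leaves below it, so $S_{\ell,r}$ holds $\sigma_{\ell,r}$. Finally, $P_\ell$ holds $\tau_1\oplus\dots\oplus\tau_\ell$.

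By~\eqref{eq:defect}, a true statement now has defect $0$, and a false statement of level $\ell'$ has defect at least $w_{\ell'}$. Consider a rule whose conclusion has level $\ell$ and range $m$. If some premise is false, the right side is at least $m^2w_\ell$, which exceeds the left side. If all premises are true, then so is the conclusion, and both sides vanish. For~\eqref{r:2}, this uses the fact that the root cell is the only flagged cell of its level. Since $P_q$ holds $0$, constraint~\eqref{c:final} is tight.

It remains to pass the tests. For each level $\ell$ and column $c$, let $a=\alpha(\ell,\rho_\ell,c,\veto)$ and set $\vu_{\rho_\ell,c}=w_\ell\cdot(1-a^2,\,2a,\,-1)$. This is well defined because the roots are distinct, and it gives
\begin{equation}\label{eq:bump}
\langle\phi(k),\vu_{\rho_\ell,c}\rangle=w_\ell\bigl(1-(k-a)^2\bigr).
\end{equation}
Set $\vu_{r,c}=\mathbf 0$ if $r$ is not a root of any level. Set
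\[
\vv_{\ell,r}=\begin{cases}\mathbf 0&\text{if }r\in\{\rho_1,\dots,\rho_\ell\},\\ \vu_{r,\sigma_{\ell,r}}&\text{otherwise.}\end{cases}
\]
Every coordinate of our point is at most $M^2/H\le1$ in absolute value, and every allowance is nonnegative. Fix a cell $(\ell,r,c)$. If $r\neq\rho_\ell$ then $z_{\ell,r}=0$, so both of its tests follow from
\begin{equation}\label{eq:abs}
|\langle\phi(k),\vu_{r,c}-\vv_{\ell,r}\rangle|\le\Gamma_{\ell,r,c}\qquad\text{for all }0\le k<M.
\end{equation}

\smallskip\noindent\textbf{Case 1: $r=\rho_\ell$.}
The $\veto$ bit of the cell is $0$, so every $k$ in~\eqref{t:B} differs from $a$. By~\eqref{eq:bump}, the left side of~\eqref{t:A} equals $w_\ell=z_{\ell,r}$, and the left side of~\eqref{t:B} is at most $0$.

\smallskip\noindent\textbf{Case 2: $r=\rho_{\ell'}$ with $\ell'<\ell$.}
By~\eqref{eq:bump}, the left side of~\eqref{eq:abs} is at most $M^2w_{\ell'}$. Since $h_{\ell,r}=w_{\ell'}$, this is at most $\Gamma_{\ell,r,c}$.

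\smallskip\noindent\textbf{Case 3: $r=\rho_{\ell'}$ with $\ell'>\ell$.}
If $c=\sigma_{\ell,r}$, then $\vu_{r,c}=\vv_{\ell,r}$ and \eqref{eq:abs} holds. Otherwise $\Delta[S_{\ell,r}=c]\ge w_\ell$, so $\Gamma_{\ell,r,c}\ge M^2w_\ell/H\ge M^2w_{\ell'}$. By~\eqref{eq:bump}, the inner product in~\eqref{eq:abs} is $w_{\ell'}$ times a difference of two squares in $[0,M^2]$. So \eqref{eq:abs} holds.

\smallskip\noindent\textbf{Case 4: $r$ is not a root of any level.}
Then $\vu_{r,c}=\vv_{\ell,r}=\mathbf 0$, and \eqref{eq:abs} holds.
\end{proof}

\subsection{Soundness}

Fix an arbitrary point, and let $\delta\ge0$ be its largest violation. We measure the mass on wrong rows by
\[
e_\ell=\delta+\max\Bigl\{0,\ \max_{r\ne\rho_\ell}z_{\ell,r}\Bigr\},\qquad F_\ell=e_1+\dots+e_\ell,\qquad F_0=0.
\]
The argument uses only upper bounds on masses and defects, so it does not matter that they may be negative. The first lemma says that a nearly correct guess is read nearly correctly.

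\begin{lemma}\label{lem:read}
For every level $\ell$ and row $r$,
\[
\Delta[\rt_\ell=\rho_\ell]\le Me_\ell,\qquad
\Delta[S_{\ell,r}=\sigma_{\ell,r}]\le M^{21}e_\ell,\qquad
\Delta[B_{\ell,\ans}=\tau_\ell]\le M^{21}e_\ell.
\]
\end{lemma}

\begin{proof}
Adding the constraints~\eqref{c:sum} gives $w_\ell\le\sum_rz_{\ell,r}+(N+1)\delta$. Therefore
\[
w_\ell-z_{\ell,\rho_\ell}\le(N-1)(e_\ell-\delta)+(N+1)\delta\le(N+1)e_\ell\le Me_\ell.
\]
Let $c=\sigma_{\ell,\rho_\ell}$. The root cell is flagged, so Bob has written rule~\eqref{r:2} for the row $\rho_\ell$, the column $c$, and $k=\alpha(\ell,\rho_\ell,c,\flag)$. Applying Lemma~\ref{lem:rule} to \eqref{r:1}, \eqref{r:2}, and~\eqref{r:3} in turn gives
\begin{gather*}
\Delta[X_{\ell,c}=\alpha(\ell,\rho_\ell,c,\flag)]\le M^5e_\ell,\qquad
\Delta[K_\ell=c]\le M^9e_\ell,\\
\Delta[Y_{\ell,j}=\alpha(\ell,\rho_\ell,c,j)]\le M^{13}e_\ell\qquad(j\in J).
\end{gather*}
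By~\eqref{r:4}, the statement that $B_{\ell,j}$ equals bit $j$ of the root cell has defect at most $2^4M^{13}e_\ell$. This proves the third bound. Climbing the tree with~\eqref{r:5}, we obtain
\[
\Delta[S_{\ell,r}=\sigma_{\ell,r}]\le M^{13}e_\ell\prod_{i=0}^{\log\lambda}2^{4\cdot2^i}\le M^{13}e_\ell\cdot2^{8\lambda}\le M^{21}e_\ell.\qedhere
\]
\end{proof}

The second lemma closes the circle. A nearly correct reading keeps the vetoes nearly tight, and they force a better guess.

\begin{lemma}\label{lem:contract}
For every level $\ell$, we have $e_\ell\le M^{3\ell}\delta$.
\end{lemma}

\begin{proof}
We claim that every row $r\ne\rho_\ell$ satisfies
\begin{equation}\label{eq:contract}
z_{\ell,r}\le\tfrac12e_\ell+2M^2F_{\ell-1}+2\delta.
\end{equation}
If $r=\rho_{\ell'}$ for some $\ell'<\ell$, then \eqref{c:excl} and Lemma~\ref{lem:read} give $z_{\ell,r}\le Me_{\ell'}+\delta$, which suffices.

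Otherwise $r$ is not a root of any level up to $\ell$. Adding the constraints~\eqref{c:hist} gives
\[
h_{\ell,r}\le\sum_{\ell'<\ell}(z_{\ell',r}+\delta)\le F_{\ell-1}.
\]
Let $c=\sigma_{\ell,r}$. By Lemma~\ref{lem:read} and $H=M^{24}$,
\[
\Gamma_{\ell,r,c}\le M^2\Bigl(\frac{M^{21}e_\ell}{H}+F_{\ell-1}\Bigr)=\frac{e_\ell}{M}+M^2F_{\ell-1}.
\]
The cell $(\ell,r,c)$ has $\veto$ bit $1$. So the value of $k$ in Alice's test~\eqref{t:A} also occurs in one of Bob's tests~\eqref{t:B}. These two tests have the same left side, and together they give $z_{\ell,r}\le2\Gamma_{\ell,r,c}+2\delta$. This proves~\eqref{eq:contract}.

The right side of~\eqref{eq:contract} is nonnegative, so it is an upper bound on $e_\ell-\delta$. Rearranging gives $e_\ell\le4M^2F_{\ell-1}+6\delta$. Hence
\[
F_\ell+\delta\le(4M^2+1)F_{\ell-1}+7\delta\le M^3(F_{\ell-1}+\delta),
\]
and induction yields $e_\ell\le F_\ell+\delta\le M^{3\ell}\delta$.
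\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:red}(b)]
By Lemmas~\ref{lem:read} and~\ref{lem:contract}, we have $\Delta[B_{\ell,\ans}=\tau_\ell]\le M^{21+3q}\delta$ for all $\ell$. The parity of the $\tau_\ell$ is $1$. So $q-1$ applications of Lemma~\ref{lem:rule} to~\eqref{r:6} give
\[
\Delta[P_q=1]\le16^{q-1}M^{21+3q}\delta\le M^{25q}\delta.
\]
On the other hand, \eqref{c:scale} gives $w_\ell\ge(w_{\ell-1}-\delta)/H$, and hence $w_q\ge H^{-q}-\delta$. By~\eqref{c:final}, $\Delta[P_q=1]\ge H^{-q}-2\delta$. Therefore $M^{-24q}\le(M^{25q}+2)\delta\le M^{26q}\delta$, that is, $\delta\ge M^{-50q}$.
\end{proof}

\section{Proofs of the Main Results}

\subsection{Sparse and High-Accuracy Linear Programming}

\begin{proof}[Proof of Theorem~\ref{thm:eps}]
\emph{Lower bound.} Take $t=N\lceil\log N\rceil$. For every $q\le N/2$, the program of Proposition~\ref{prop:red} has $O(N^2\log N)$ variables. We can therefore choose $N=\Theta(\sqrt{d/\log d})$ so that it has at most $d$ variables, and we leave the remaining variables unused. Then $Nt=\Theta(d)$, and $\HR$ has $\nu=qNt(N\lambda+3)\le d^3$ input bits. Set
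\[
b=\Bigl\lfloor\min\Bigl\{\frac L{26},\frac{\log(1/\eps)}{50}\Bigr\}\Bigr\rfloor,\qquad
q=\Bigl\lfloor\min\Bigl\{\frac N2,\frac{\log(1/\eps)}{50b}\Bigr\}\Bigr\rfloor\ \ge 1.
\]
Both $L$ and $\log(1/\eps)$ are at least $C\log d$. For large $C$, this gives $b\ge c_0\log\nu$ and $2^b\ge\max\{16,2N,t^2\}$. Moreover, $26b\le L$ and $2^{-50bq}\ge\eps$. By Proposition~\ref{prop:red}, a protocol of cost $T$ for Problem~\ref{prob:eps} solves $\HR\circ\IP_b$.

Theorem~\ref{thm:lift} and Lemma~\ref{lem:query} now give $T/b+1=\Omega(qNt)$. As $d$ is large, $T=\Omega(d\cdot qb)$. If the second term attains the minimum in the definition of $q$, then $qb\ge\log(1/\eps)/100$. Otherwise $qb=\Omega(N\min\{L,\log(1/\eps)\})$. In both cases $qb=\Omega(\min\{\log(1/\eps),NL\})$, as required.

\emph{Upper bound.} Both servers maintain a convex body, initially $[-2,2]^d$. Let $\vx$ be its centroid. If no constraint is violated at $\vx$ by at least $\eps$, they answer ``feasible'', which is correct by the promise. Otherwise one server sends such a constraint $\va^\top\vx\ge a_0$, using $O(L)$ bits. Both then intersect the body with $\{\vx':\va^\top\vx'\ge\va^\top\vx\}$.

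Suppose that $\vx^\star\in[-1,1]^d$ is feasible. Every $\vx'$ with $\|\vx'-\vx^\star\|_\infty\le\eps/(11\cdot2^L)$ satisfies $\va^\top\vx'\ge a_0-\eps\ge\va^\top\vx$, so it is never removed. By Gr\"unbaum's theorem, a feasible instance thus admits only $O(d(L+\log(1/\eps)))$ cuts. If this number is exceeded, the servers answer ``infeasible''.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
A protocol for Problem~\ref{prob:lp} solves Problem~\ref{prob:eps} for every $\eps>0$. Apply Theorem~\ref{thm:eps} with $\eps=2^{-dL}$.
\end{proof}

\subsection{Convex Set Disjointness and Proper Learning}

The equivalence of linear feasibility and Convex Set Disjointness is noted in~\cite{BKMS21}. We spell out the direction that we need.

\begin{proof}[Proof of Theorem~\ref{thm:csd}]
We reduce from Problem~\ref{prob:lp} in $d-1$ variables with $L=\lfloor(\log n)/30\rfloor$. Theorem~\ref{thm:lp} applies once the constant in $n\ge d^C$ is large enough. By Farkas' lemma, the largest violation of an infeasible system is bounded away from zero. There are finitely many systems of sparse $L$-bit constraints, so one bound $\gamma>0$ works for all the infeasible ones.

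Alice's set $X\subset\R^{d-1}\times\R$ consists of $(\mathbf 0,1)$ and of the point $(\va,\gamma-a_0)$ for each of her constraints $\va^\top\vx\ge a_0$. Bob's set $Y$ consists of the origin and of the point $\gamma^{-1}(-\va,a_0)$ for each of his constraints. At most $2+2d^{11}(2^{L+1}+1)^{12}\le2^{30L}\le n$ points can arise in this way. Let $U$ be any set of $n$ points that contains them.

If $\vx$ is feasible, then the linear functional given by $(\vx,1)$ is positive on $X$ and nonpositive on $Y$. So the convex hulls are disjoint.

Conversely, suppose that the hulls are disjoint. Then some functional $(\vx,x_0)$ is greater than some $\theta$ on $X$ and less than $\theta$ on $Y$. The origin and the point $(\mathbf 0,1)$ show that $0<\theta<x_0$. Alice's constraints satisfy $\va^\top\vx-a_0x_0>\theta-\gamma x_0>-\gamma x_0$. Bob's satisfy $\va^\top\vx-a_0x_0>-\gamma\theta>-\gamma x_0$. So $\vx/x_0$ violates every constraint by less than $\gamma$, and the system is feasible by the choice of $\gamma$.

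The reduction uses no communication, so the bound follows from Theorem~\ref{thm:lp}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:proper}]
Given $X$ and $Y$, label $X$ positive and $Y$ negative, and run a proper learner of cost $T$, stopping it if it exceeds $T$ bits. Halfspaces cut out $n^{O(d)}$ distinct subsets of $U$. So a server that knows the output can send its trace on $U$ with $O(d\log n)$ bits. The servers answer ``disjoint'' exactly when there is an output whose trace contains $X$ and avoids $Y$. If the hulls are disjoint, this happens with probability at least $2/3$. If they intersect, it never happens. By Theorem~\ref{thm:csd}, $T+O(d\log n)=\Omega(d^{3/2}\log n/\sqrt{\log d})$, which proves the claim for large $d$.
\end{proof}

\section{Conclusion and Future Directions}

Two servers cannot solve a linear program at the cost of its certificate, even when the constraints are sparse and come from a known list of polynomial size. We end with two questions.

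\paragraph{The exact exponent.}
The exponent of $d$ for Convex Set Disjointness now lies between $3/2$ and $2$. Our construction cannot go further by a change of parameters. It needs at least $Nt$, $qt$, and $qN$ variables, and multiplying these three bounds shows that its number of cells $qNt$ is at most $d^{3/2}$. We do not know whether some protocol uses $\Otil(d^{3/2}\log n)$ bits.

\paragraph{Structured programs.}
Bipartite matching and transshipment have nearly linear protocols~\cite{BBEMN22}, while programs with $11$ variables per constraint do not. It would be interesting to locate the boundary. Natural cases are programs with two variables per constraint and the linear programs of Markov decision processes.

\end{document}
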